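\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\norm}[1]{\left\|#1\right\|}
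\newcommand{\normsq}[1]{\norm{#1}^2}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Sharp Convergence Rates for Selectable Set Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selectable Set Randomized Kaczmarz (SSRK) accelerates the Randomized Kaczmarz method (RK) by skipping equations that are known to be solved. Its existing guarantees describe a single step and depend on the random selectable set. On a connected non-orthogonality graph, the only uniform factor they provide is the one obtained by skipping a single row. We prove a multi-step guarantee in which the random mass of the selectable set is replaced by the explicit constant $\sbar=1-\sum_i p_i^2/p(N[i])$, where $p$ is the sampling distribution and $N[i]$ is the closed neighborhood of row $i$. On tight frames of bounded degree, the resulting relaxation time is correct to within a constant number of iterations. On every system, the expected number of iterations needed to reach a given accuracy is $\sbar$ times that of RK, up to an additive term that does not depend on the accuracy. Finally, under a mild condition on the sparsity pattern, the Gramian rule finds exactly the unsolved equations of almost every system, so no selectable set rule is faster.
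\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Kaczmarz method, Selectable set, Orthogonality graph, Multi-step analysis, Adaptive sampling}

\section{Introduction}

The Kaczmarz method \cite{kaczmarz} solves a consistent linear system $\mA\vx=\vb$, with $\mA\in\R^{m\times n}$, by enforcing one equation at a time. At iteration $k$ it picks a row $\mA_{i_k}$ and sets
\begin{equation}\label{eq:update}
\vx^{k+1}=\vx^k-\frac{\mA_{i_k}\vx^k-b_{i_k}}{\normsq{\mA_{i_k}}}\mA_{i_k}^T .
\end{equation}
In the Randomized Kaczmarz method (RK) \cite{sv}, the indices are drawn independently with probabilities $p_1,\ldots,p_m>0$. Each step multiplies the expected squared distance to the least-norm solution $\xopt$ by at most $1-\lambda$, where
\[
\lambda=\sigma_{\min}^2(\mP^{1/2}\mD^{-1}\mA),\qquad \mP=\Diag(p_1,\ldots,p_m),\qquad \mD=\Diag(\norm{\mA_1},\ldots,\norm{\mA_m}).
\]

Some of these steps do nothing, because the chosen equation already holds. Selectable Set Randomized Kaczmarz (SSRK) \cite{yaniv} keeps a set $\cS_k$ that contains all unsolved equations and rejects every draw outside it. The non-repetitive version (NSSRK) excludes the row used last. The Gramian version (GSSRK), due to Nutini et al.\ \cite{nutini}, excludes each used row until some row not orthogonal to it has been used. In this paper we determine how many iterations these rules save.

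\subsection{Related Work}

The main theorem of Yaniv, Moorman, Swartworth, Tu, Landis and Needell \cite[Theorem 3.1]{yaniv} states that
\begin{equation}\label{eq:onestep}
\E_k\normsq{\vx^{k+1}-\xopt}\le\Big(1-\frac{\lambda}{\sum_{j\in\cS_k}p_j}\Big)\normsq{\vx^k-\xopt},
\end{equation}
where $\E_k$ is the expectation given the first $k$ iterations. The factor is random and correlated with the error, so it cannot simply be averaged. Replacing it by its largest value gives, for $k\geq1$, the factor
\begin{equation}\label{eq:old}
1-\frac{\lambda}{1-\min_i p_i}.
\end{equation}
On a connected graph this value recurs forever (see Section~\ref{sec:rule}), so the uniform guarantee is the same for GSSRK as for NSSRK. For squared row norm probabilities, \eqref{eq:old} is also the best case of the bound of Bai and Wu \cite{baiwu} for the relaxed greedy method. Yaniv et al.\ further bound $|\cS_k|$ from below using the independence number, which limits the gain in \eqref{eq:onestep} but does not guarantee any.

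Nutini et al.\ \cite[Section 9.2]{nutini} also give one-step bounds. They observe that the selectable sets form a Markov chain and leave open the problem of turning this into a tighter rate. We know of no later solution. A recent multi-step bound for residual-weighted sampling \cite{coleman} keeps the product of the random factors inside the expectation. For RK itself the mean squared error is known exactly, in terms of Kronecker products of the projections \cite{awl,wal}.

The chain of unselectable sets has appeared in other settings. For uniform sampling on a path or cycle it is the roof of a random heap. Vershik, Nechaev and Bikbov \cite[Section 4.1]{vnb}, following Desbois and Nechaev, show by a drift computation that the roof has density $1/3$. Our Lemma~\ref{lem:drift} is a weighted form of that computation for arbitrary graphs. Once every row has been used, the unselectable rows are also the sinks in the walk on acyclic orientations of Athanasiadis and Diaconis \cite{ad}. For uniform sampling, our weights are those of the Caro--Wei bound on the independence number \cite{caro,wei}.

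\subsection{Contribution}

Let $N[i]$ consist of $i$ and its neighbors in the graph used by the rule, and put
\[
\sbar=1-\sum_{i=1}^m\frac{p_i^2}{\sum_{j\in N[i]}p_j}.
\]
We prove three main results.
\begin{enumerate}
\item The mean squared error contracts with factor $1-1/\tau$, where the relaxation time $\tau$ is $\sbar/\lambda$ plus a local correction (Theorem~\ref{thm:main}). For uniform sampling on an $\ell$-regular graph, this lowers the relaxation time in \eqref{eq:old} from $\frac{m-1}{m}\lambda^{-1}$ to at most $\frac{\ell}{\ell+1}\lambda^{-1}+1$. For row norm sampling, the ratio of the two times can be arbitrarily large. The bound is matched on tight frames, and the correction cannot be dropped (Propositions~\ref{prop:frame} and~\ref{prop:star}).
\item The factor $\sbar$ compares the \emph{true} iteration counts of the selectable set method and of RK, on every system and from every starting point (Theorem~\ref{thm:compare}). The gain therefore also applies on top of sharper analyses of RK, including the exact one.
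\item For almost every system with a given sparsity pattern, under a mild condition on the pattern, no SSRK rule beats GSSRK (Theorem~\ref{thm:optimal}). On such systems $1/\sbar$ is the optimal speedup for the whole framework of \cite{yaniv}.
\end{enumerate}
As in \cite{yaniv}, all rates count projections and not arithmetic operations.

\subsection{Organization}

Section~\ref{sec:method} treats NSSRK and GSSRK as one rule and introduces a potential for its selectable set. Section~\ref{sec:conv} proves the convergence theorem, its corollaries and the comparison with RK. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} closes with open questions.

\subsection{Notation and Assumptions}

The system is consistent, $\mA$ has no zero row, and $\sigma_{\min}$ denotes the least nonzero singular value. We take $\vx^0\in\row(\mA)$ with $\vx^0\ne\xopt$. The errors $\ve^k=\vx^k-\xopt$ then lie in $\row(\mA)$, and their norms never increase. The Gramian is $\mG=\mA\mA^T$, and $\vu_1,\ldots,\vu_n$ is the standard basis of $\R^n$. For weights $f_1,\ldots,f_m$ and $I\subseteq[m]=\{1,\ldots,m\}$, we write $f(I)=\sum_{i\in I}f_i$.

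The number $\lambda$ is the least eigenvalue on $\row(\mA)$ of
\[
\mM=\sum_i p_i\frac{\mA_i^T\mA_i}{\normsq{\mA_i}}.
\]
Since $\mM$ has trace one, $\lambda\le1/\rank(\mA)$.

Throughout, $\Gamma$ is a simple graph on $[m]$, with at least one edge, in which distinct non-adjacent rows are orthogonal. We write $N(i)$ for the set of neighbors of $i$, and put $N[i]=N(i)\cup\{i\}$, $d_i=|N(i)|$ and $q_i=p(N(i))$.

\section{Selectable sets from a graph}\label{sec:method}

\subsection{The graph rule}\label{sec:rule}

It is convenient to follow the unselectable set $U_k=[m]\setminus\cS_k$. For an independent set $U$ of $\Gamma$ and $i\in[m]$, let
\[
U^i=(U\setminus N(i))\cup\{i\}.
\]
This set is again independent, and $U^i=U$ when $i\in U$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} $\mA$, $\vb$, graph $\Gamma$, starting point $\vx^0$, probabilities $p$
\State $U_0=\emptyset$
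\For{$k=0,1,\ldots$}
\State Draw indices independently from $p$, and let $i_k$ be the first one outside $U_k$
\State Compute $\vx^{k+1}$ from \eqref{eq:update}, and set $U_{k+1}=U_k^{i_k}$
\EndFor
\end{algorithmic}
\caption{SSRK with graph $\Gamma$ \cite{nutini,yaniv}}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} is NSSRK when $\Gamma$ is complete. It is GSSRK when $\Gamma$ is the non-orthogonality graph, whose edges are the pairs $i\neq j$ with $G_{ij}\ne0$. A step along $\mA_i$ leaves the residuals of rows orthogonal to $\mA_i$ unchanged, so by induction $\vx^k$ solves every equation in $U_k$. Since $\Gamma$ has an edge and $U_k$ is independent, $\cS_k$ is never empty.

Suppose that $\Gamma$ is connected, and that $m$ consecutive draws list the vertices in order of decreasing distance from $i$. Every vertex other than $i$ then has a neighbor drawn later, so the unselectable set becomes $\{i\}$. Almost surely this happens infinitely often for every $i$. Hence \eqref{eq:old} is the best uniform bound on the factor in \eqref{eq:onestep}.

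\subsection{A potential for the selectable set}

\begin{definition}
Let $w_i=p_i/(p_i+q_i)$ and $w_{\max}=\max_iw_i$, and put
\[
\omega=\sum_ip_iw_i,\qquad \sbar=1-\omega,\qquad
\Phi=\max_{I}w(I),\qquad \beta=\max_{i}\max_{I\subseteq N(i)}w(I),
\]
where $I$ ranges over the independent sets of $\Gamma$.
\end{definition}

We have $0<\sbar<1$. The rows in an independent set are pairwise orthogonal, so
\begin{equation}\label{eq:sizes}
0<\beta\le\Phi\le w_{\max}\rank(\mA)\le w_{\max}/\lambda .
\end{equation}
The parameter $\beta$ is local: it is at most $w_{\max}\max_id_i$. The weights are chosen so that the drift of $w(U)$ equals the deviation of the selectable mass from $\sbar$.

\begin{lemma}\label{lem:drift}
Let $U$ be independent, let $s=1-p(U)$, and put $\Delta_i=w(U^i)-w(U)$ for $i\notin U$. Then $-\beta\le\Delta_i\le1$ and
\[
\sum_{i\notin U}p_i\Delta_i=s-\sbar .
\]
\end{lemma}

\begin{proof}
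The bounds follow from $\Delta_i=w_i-w(U\cap N(i))$. All neighbors of a vertex of $U$ lie outside $U$, so for any weights $f$,
\begin{equation}\label{eq:swap}
\sum_{i\notin U}p_i\,f(U\cap N(i))=\sum_{j\in U}q_jf_j .
\end{equation}
Therefore
\[
\sum_{i\notin U}p_i\Delta_i=\omega-\sum_{j\in U}(p_j+q_j)w_j=\omega-p(U)=s-\sbar. \qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:conv}

When the selectable set is large, \eqref{eq:onestep} gives little, but Lemma~\ref{lem:drift} shows that the potential tends to grow. We combine the two effects by multiplying the squared error by a weight that decreases as rows become unselectable. The product contracts by the same factor from every state.

\begin{theorem}\label{thm:main}
Let
\[
\tau=\frac{\sbar}{\lambda}+(1-\sbar)\beta+w_{\max}.
\]
Then $\tau>1$, and for every $k\ge0$ the iterates of Algorithm~\ref{alg} satisfy
\[
\E\normsq{\vx^k-\xopt}\le\Big(1-\frac1\tau\Big)^{k-\Phi}\normsq{\vx^0-\xopt}.
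\]
\end{theorem}

\begin{proof}
Since $\lambda\le1$ and $w_{\max}\ge\omega$, we have $\tau\ge1+\omega\beta>1$. Since $1/\lambda\ge\beta$ by \eqref{eq:sizes}, we also have $\tau>\beta$. We may thus define
\[
\delta=\frac1\tau,\qquad \kappa=\frac1{1-\delta\beta}>1,\qquad
v_j=\frac{p_j}{p_j+\kappa q_j}\le w_j,\qquad h(U)=\prod_{j\in U}(1-\delta v_j).
\]
We will show that
\begin{equation}\label{eq:lyap}
\E_k\left[h(U_{k+1})\normsq{\ve^{k+1}}\right]\le(1-\delta)\,h(U_k)\normsq{\ve^k}.
\end{equation}

We may assume that $\ve^k\ne0$. Write $U=U_k$ and $s=1-p(U)$, and put
\[
c_i=\frac{|\mA_i\ve^k|^2}{\normsq{\mA_i}\normsq{\ve^k}}\in[0,1],\qquad R_i=\frac{h(U^i)}{h(U)}.
\]
A row $i\notin U$ is selected with probability $p_i/s$, and it multiplies the squared error by $1-c_i$. Hence
\begin{equation}\label{eq:exact}
\E_k\left[h(U_{k+1})\normsq{\ve^{k+1}}\right]=\frac{h(U)\normsq{\ve^k}}{s}\sum_{i\notin U}p_i(1-c_i)R_i .
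\end{equation}
The equations in $U$ are solved, so $c_i=0$ for $i\in U$. As in the proof of \eqref{eq:onestep} in \cite{yaniv}, this gives
\begin{equation}\label{eq:progress}
\sum_{i\notin U}p_ic_i=\frac{(\ve^k)^T\mM\ve^k}{\normsq{\ve^k}}\ge\lambda .
\end{equation}

Next we bound $R_i$ for $i\notin U$. Put $g_i=\delta\,v(U\cap N(i))$, so that $g_i\le\delta\beta<1$. We have
\[
R_i=\frac{1-\delta v_i}{\prod_{j\in U\cap N(i)}(1-\delta v_j)} .
\]
The denominator lies in $[1-g_i,1]$, and $1/(1-g_i)\le1+\kappa g_i$. It follows that
\begin{equation}\label{eq:R}
1-\delta w_{\max}\le R_i\le1-\delta v_i+\kappa g_i .
\end{equation}
Summing the upper bound with the help of \eqref{eq:swap}, and using $(p_j+\kappa q_j)v_j=p_j$, we get
\begin{align*}
\sum_{i\notin U}p_iR_i
&\le s-\delta\sum_{i=1}^mp_iv_i+\delta\sum_{j\in U}(p_j+\kappa q_j)v_j\\
&=(1-\delta)s+\delta\Big(1-\sum_{i=1}^mp_iv_i\Big).
\end{align*}
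Now $v_i=\psi(w_i)$ for the function $\psi(x)=x/(\kappa-(\kappa-1)x)$, which is convex on $[0,1]$. By Jensen's inequality,
\[
1-\sum_ip_iv_i\le1-\psi(\omega)=\frac{\kappa\sbar}{\omega+\kappa\sbar}=\frac{\sbar}{1-\delta\omega\beta}.
\]
Together with \eqref{eq:progress} and the lower bound in \eqref{eq:R}, this yields
\begin{equation}\label{eq:almost}
\sum_{i\notin U}p_i(1-c_i)R_i\le(1-\delta)s+\frac{\delta\sbar}{1-\delta\omega\beta}-\lambda(1-\delta w_{\max}).
\end{equation}
The definition of $\tau$ gives
\[
(1-\delta\omega\beta)(1-\delta w_{\max})\ge1-\delta(\omega\beta+w_{\max})=\frac{\delta\sbar}{\lambda}.
\]
So the right side of \eqref{eq:almost} is at most $(1-\delta)s$, and \eqref{eq:lyap} follows from \eqref{eq:exact}.

Finally, $1-\delta x\ge(1-\delta)^x$ for $x\in[0,1]$. Thus $h(U)\ge(1-\delta)^{\Phi}$ for every independent $U$, while $h(U_0)=1$. Iterating \eqref{eq:lyap} proves the theorem.
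\end{proof}

\subsection{Corollaries}

We specialize to the two standard distributions. For uniform probabilities, the relaxation time in \eqref{eq:old} is $(m-1)/\sigma_{\min}^2(\mD^{-1}\mA)$. The saving of one row in this expression becomes a saving of the whole Caro--Wei sum.

\begin{corollary}[Uniform probabilities]\label{cor:uniform}
Let $p_i=1/m$, $\sigma=\sigma_{\min}(\mD^{-1}\mA)$ and $W=\sum_i1/(d_i+1)$. Then $\sbar=1-W/m$ and
\[
\tau\le\frac{m-W}{\sigma^2}+\frac{d_{\max}+d_{\min}+1}{(d_{\min}+1)^2}.
\]
If $\Gamma$ has no isolated vertex, then also $\tau\le(m-W/2)/\sigma^2+1/2$, whatever the degrees.
\end{corollary}

\begin{proof}
Here $\lambda=\sigma^2/m$ and $w_i=1/(d_i+1)$. The first bound follows from $\omega\le w_{\max}=1/(d_{\min}+1)$ and $\beta\le w_{\max}d_{\max}$. Without isolated vertices $w_{\max}\le1/2$, and \eqref{eq:sizes} gives $\omega\beta\le W/(2\sigma^2)$.
\end{proof}

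Table~\ref{tab} evaluates $m-W$ for the graphs studied in \cite[Section 4]{yaniv}. For all of them except the star, the additive term in the first bound is at most $1$. For uniform sampling on the complete graph, $|\cS_k|=m-1$ for all $k\ge1$ and there is nothing to gain. There the corollary returns the known relaxation time up to an additive $2/m$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Connected graph & Lower bound on $|\cS_k|$ in \cite{yaniv} & Constant in \eqref{eq:old} & New constant $m-W$\\
\midrule
path & $\lfloor m/2\rfloor$ & $m-1$ & $(2m-1)/3$\\
star & $1$ & $m-1$ & $(m+1)/2-1/m$\\
cycle & $\lceil m/2\rceil$ & $m-1$ & $2m/3$\\
bandwidth $\ell$ & $\lfloor \ell m/(\ell+1)\rfloor$ & $m-1$ & at most $2\ell m/(2\ell+1)$\\
$\ell$-regular & $\max(\lceil m/2\rceil,\ell)$ & $m-1$ & $\ell m/(\ell+1)$\\
\bottomrule
\end{tabular}
\caption{Structured Gramians with uniform sampling. The last two columns give the coefficient of $1/\sigma^2$ in the relaxation time.}\label{tab}
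\end{table}

For squared row norm probabilities, the relaxation time in \eqref{eq:old} is $\gamma/\sigma^2_{\min}(\mA)$, where $\gamma=\normsq{\mA}_F-\min_i\normsq{\mA_i}$ is the constant of Bai and Wu.

\begin{corollary}[Row norm probabilities]\label{cor:rownorm}
Let $p_i=\normsq{\mA_i}/\normsq{\mA}_F$ and $Q_i=\sum_{j\in N(i)}\normsq{\mA_j}$. Then
\[
\tau\le\frac{\gamma_\Gamma}{\sigma_{\min}^2(\mA)}+\beta+w_{\max},\qquad\text{where}\qquad
\gamma_\Gamma=\sum_i\frac{\normsq{\mA_i}Q_i}{\normsq{\mA_i}+Q_i}
\le\normsq{\mA}_F-\frac{\sum_i\norm{\mA_i}^4}{\normsq{\mA}_F}\le\gamma .
\]
For NSSRK, the first bound on $\gamma_\Gamma$ is an equality and $\beta=w_{\max}=\max_ip_i$.
\end{corollary}

\begin{proof}
We have $\lambda=\sigma_{\min}^2(\mA)/\normsq{\mA}_F$ and $\sbar=\sum_ip_i(1-w_i)=\gamma_\Gamma/\normsq{\mA}_F$. Also $w_i\ge p_i$ and $\sum_ip_i^2\ge\min_ip_i$. In a complete graph $w_i=p_i$, and independent sets have at most one element.
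\end{proof}

The gain here is unbounded. Take any matrix of rank at least two, and multiply one equation by $\rho\to\infty$. Then $\sigma_{\min}(\mA)$ is nondecreasing in $\rho$. It stays bounded, as one sees by testing on a vector of $\row(\mA)$ orthogonal to the scaled row. Since $\gamma_\Gamma\le\sum_i\min(\normsq{\mA_i},Q_i)$ and $\beta\le\rank(\mA)$, the time $\tau$ stays bounded, whereas $\gamma/\sigma_{\min}^2(\mA)$ grows like $\rho^2$.

\subsection{Comparison with the exact rate of Randomized Kaczmarz}\label{sec:compare}

RK may converge faster than $1-\lambda$ suggests. We now show that the factor $\sbar$ is gained relative to its actual performance.

Let $j_0,j_1,\ldots$ be all the draws made by Algorithm~\ref{alg}, accepted or not, and let $\nu_t$ be the number accepted among the first $t$. Let $\vy^t$ be the RK iterates that start at $\vx^0$ and use every draw. A rejected equation is already solved, so
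\begin{equation}\label{eq:coupling}
\vy^t=\vx^{\nu_t}.
\end{equation}
The same identity holds for any SSRK rule. Put
\[
Z_t=\nu_t-w(U_{\nu_t}),\qquad B=1+\beta,
\]
so that $Z_t\le\nu_t\le Z_t+\Phi$.

\begin{lemma}\label{lem:clock}
The increments of $Z_t$ lie in $[0,B]$, and $Z_t-\sbar t$ is a martingale. Let $t\ge1$ and $\mu=\sbar t$. Then $\Prob(Z_t\ge u)$ for $u\ge\mu$, and $\Prob(Z_t\le u)$ for $0<u\le\mu$, are at most
\[
\exp\big(-(\sqrt u-\sqrt\mu)^2/B\big).
\]
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:drift}, the increment $\xi$ is $0$ for a rejected draw and $1-\Delta_i\in[0,B]$ for an accepted draw $i$. Its conditional mean is $s-(s-\sbar)=\sbar$.

The tail bounds follow by the usual Chernoff--Hoeffding argument. For $z>0$, convexity gives $z^{\xi/B}\le1+(z-1)\xi/B$, and hence $\E z^{Z_t/B}\le\exp((z-1)\mu/B)$. Take $z=\sqrt{u/\mu}$. By Markov's inequality, each probability is at most $\exp\big(((z-1)\mu-u\log z)/B\big)$. Since $\log z\ge1-1/z$, we have $(z-1)\mu-u\log z\le-(\sqrt u-\sqrt\mu)^2$.
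\end{proof}

For $0<\varepsilon<1$, define the hitting time, the mean square iteration count and the true relaxation time of Algorithm~\ref{alg} by
\begin{gather*}
K_\varepsilon=\min\{k:\normsq{\ve^k}\le\varepsilon\normsq{\ve^0}\},\qquad
k_\varepsilon=\min\{k:\E\normsq{\ve^k}\le\varepsilon\normsq{\ve^0}\},\\
\tau_\Gamma=\limsup_{\varepsilon\to0}\frac{k_\varepsilon}{\log(1/\varepsilon)} .
\end{gather*}
Let $T_\varepsilon$, $t_\varepsilon$ and $\tau_{\rm RK}\le1/\lambda$ be the corresponding quantities for RK.

\begin{theorem}\label{thm:compare}
The following hold for every system, starting point and distribution $p$.
\begin{enumerate}
\item[(a)] For $0<\varepsilon<1$,
\[
\sbar\,\E T_\varepsilon\le\E K_\varepsilon\le\sbar\,\E T_\varepsilon+\Phi .
\]
\item[(b)] Almost surely, with $\log0=-\infty$,
\[
\limsup_{k\to\infty}\frac1k\log\norm{\vx^k-\xopt}=\frac1{\sbar}\limsup_{t\to\infty}\frac1t\log\norm{\vy^t-\xopt}.
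\]
\item[(c)] For $0<\varepsilon<1/2$ and $L=\log(1/\varepsilon)$,
\[
k_{2\varepsilon}\le\Phi+\big(\sqrt{\sbar\,t_\varepsilon}+\sqrt{BL}\big)^2,\qquad
\sbar\,(t_{2\varepsilon}-1)\le\big(\sqrt{k_\varepsilon}+\sqrt{BL}\big)^2 .
\]
Consequently $\big|\sqrt{\tau_\Gamma}-\sqrt{\sbar\,\tau_{\rm RK}}\big|\le\sqrt{1+\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The count $\nu_t$ passes through all nonnegative integers in order, so \eqref{eq:coupling} gives $K_\varepsilon=\nu_{T_\varepsilon}$. The stopping time $T_\varepsilon$ is integrable, because $\Prob(T_\varepsilon>t)\le(1-\lambda)^t/\varepsilon$. Optional stopping in Lemma~\ref{lem:clock} gives $\E Z_{T_\varepsilon}=\sbar\,\E T_\varepsilon$. Now use $Z_t\le\nu_t\le Z_t+\Phi$.

(b) Lemma~\ref{lem:clock} and the Borel--Cantelli lemma give $\nu_t/t\to\sbar$ almost surely. Since $\nu_t$ takes every nonnegative integer value, the claim follows from \eqref{eq:coupling}.

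(c) Let $t=t_\varepsilon$, $u=(\sqrt{\sbar t}+\sqrt{BL})^2$ and $k=\lfloor\Phi+u\rfloor$. The event $\nu_t>k$ forces $Z_t\ge u$, so it has probability at most $\varepsilon$. Outside this event, $\norm{\ve^k}\le\norm{\vy^t-\xopt}$. On it, $\norm{\ve^k}\le\norm{\ve^0}$. Hence $\E\normsq{\ve^k}\le2\varepsilon\normsq{\ve^0}$, which proves the first inequality.

For the second, let $k=k_\varepsilon$ and $t=\lceil(\sqrt k+\sqrt{BL})^2/\sbar\rceil$. The event $\nu_t<k$ forces $Z_t\le k$, so it has probability at most $\varepsilon$. Outside it, $\norm{\vy^t-\xopt}\le\norm{\ve^k}$. As before, $t_{2\varepsilon}\le t$. Dividing both inequalities by $L$ and letting $\varepsilon\to0$ gives the last claim.
\end{proof}

Suppose that $\ve^0$ is not orthogonal to the $\lambda$-eigenspace of $\mM$. Since $\E\vy^t-\xopt=(\mI-\mM)^t\ve^0$, Jensen's inequality gives $\tau_{\rm RK}\ge(1-\lambda)/(2\lambda)$. Part (c) then shows that
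\[
\tau_\Gamma=(1+o(1))\,\sbar\,\tau_{\rm RK}\qquad\text{whenever}\qquad(1+\beta)\lambda/\sbar\to0 .
\]
This covers uniform sampling on every sequence of connected graphs of bounded degree with $m\to\infty$, since the independence number, and with it the rank, then tends to infinity. For the circulant matrices in the experiments of \cite{yaniv}, the graph is a cycle, and the speedup under uniform sampling is $3/2$.

\section{Lower bounds for selectable set methods}\label{sec:lower}

We first show that the leading term of $\tau$ is sharp. We say that the rows form a \emph{tight frame} for $p$ if $\mM$ acts as $\lambda\mI$ on $\row(\mA)$.

\begin{proposition}\label{prop:frame}
Suppose that the rows form a tight frame for $p$, and that $\tau_-=\sbar/\lambda-\beta>1$. Then, for every starting point and every $k$, Algorithm~\ref{alg} satisfies
\[
\E\normsq{\ve^k}\ge(1-1/\tau_-)^k\normsq{\ve^0}.
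\]
\end{proposition}

\begin{proof}
Use \eqref{eq:exact} with $\delta=1/\tau_-$ and $h(U)=\exp(-\delta w(U))$. Then $R_i\ge1-\delta\Delta_i$, and \eqref{eq:progress} is an equality. By Lemma~\ref{lem:drift},
\begin{align*}
\sum_{i\notin U}p_i(1-c_i)R_i
&\ge s-\delta(s-\sbar)-\lambda+\delta\sum_{i\notin U}p_ic_i\Delta_i\\
&\ge(1-\delta)s+\delta(\sbar-\lambda\beta)-\lambda=(1-\delta)s .
\end{align*}
So \eqref{eq:lyap} holds with the inequality reversed. Iterate it, and use $h\le1=h(U_0)$.
\end{proof}

For example, take $n\ge3$ and sample uniformly from the $2n$ rows $\vu_j\pm\vu_{j+1}$, with indices modulo $n$. Then $\mM=\mI/n$, and the non-orthogonality graph is $4$-regular. Both $\tau$ and $\tau_-$ are within $1$ of $4n/5$, while \eqref{eq:old} gives $n-1/2$.

The parameter $\beta$ does not appear in parts (a) and (b) of Theorem~\ref{thm:compare}. In mean square, however, a correction of order $\beta$ can be necessary.

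\begin{proposition}\label{prop:star}
Let $\mA$ have the $m=\ell+2$ rows $\vu_1,\ldots,\vu_\ell$, $\vu_1+\cdots+\vu_\ell$ and $\vu_{\ell+1}$, and let $\ve^0=\vu_{\ell+1}$. For all large $\ell$, GSSRK with uniform probabilities has $\tau_\Gamma\ge\sbar/\lambda+\beta/10$.
\end{proposition}

\begin{proof}
The graph is a star with $\ell$ leaves, together with an isolated vertex. We have $\lambda=1/m$, $\sbar/\lambda=\ell/2+\ell/(\ell+1)$ and $\beta=\ell/2$. The squared error equals $1$ until the isolated row is selected.

Suppose that the center has just been selected and the isolated row is still unused. For $1\le j\le\ell$, the probability that the next selections are exactly $j$ leaves followed by the center is
\[
\pi_j=\frac{\ell}{\ell+1}\cdot\prod_{r=1}^{j-1}\frac{\ell-r}{\ell-r+2}\cdot\frac1{\ell-j+2}=\frac{\ell-j+1}{(\ell+1)^2}.
\]
Put $\theta=1.9/\ell$. As $\ell\to\infty$,
\[
F=\sum_{j=1}^\ell\pi_je^{\theta(j+1)}\longrightarrow\int_0^1(1-x)e^{1.9x}\,dx=\frac{e^{1.9}-2.9}{1.9^2}>1.04 .
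\]
Consider the runs that select the center first and then make $r$ such excursions. For large $\ell$ they give
\[
\sum_ke^{\theta k}\,\E\normsq{\ve^k}\ge\frac1m\sum_{r\ge0}F^r=\infty .
\]
The series would converge if $\tau_\Gamma<1/\theta$. Hence $\tau_\Gamma\geq \ell/1.9$.

The same argument applies with $1.9$ replaced by any $c>0$ satisfying $e^c>1+c+c^2$. Since $e^{1.8}>6.049>6.04$, we may take $c=1.8$. For large $\ell$ this gives $\tau_\Gamma\ge\ell/1.8\ge0.55\,\ell+1\ge\sbar/\lambda+\beta/10$.
\end{proof}

The framework of \cite{yaniv} allows any set that contains the unsolved equations. A rule with more information than the graph, even one that sees the full residual, might therefore skip more rows than GSSRK. We show that generically it cannot. No relation between $m$ and $n$ is assumed.

\begin{theorem}\label{thm:optimal}
Fix sets $J_1,\ldots,J_m\subseteq[n]$ of size at least two, not all pairwise disjoint, such that no two-element set occurs twice. For Lebesgue almost every $\mA$ whose $i$th row is supported on $J_i$, and almost every $\ve^0\in\row(\mA)$, every run of GSSRK satisfies
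\[
\cS_k=\{i:\mA_i\vx^k\ne b_i\}\qquad\text{for all }k .
\]
Consequently, if $\tilde\vx^k$ are the iterates of any SSRK rule with the same starting point and the same draws, then $\norm{\tilde\vx^k-\xopt}\ge\norm{\vx^k-\xopt}$ for all $k$, almost surely.
\end{theorem}

\begin{proof}
For almost every $\mA$, the non-orthogonality graph is the graph $\Gamma$ that joins $i\ne j$ when $J_i\cap J_j\ne\emptyset$. Fix a sequence $i_0,\ldots,i_k$ that Algorithm~\ref{alg} can select with this graph. Then $\mA_{i_k}\vx^k-b_{i_k}=\langle\vr,\ve^0\rangle$, where
\[
\vr=\Pi_{i_0}\cdots\Pi_{i_{k-1}}\mA_{i_k}^T\in\row(\mA),\qquad \Pi_j=\mI-\mA_j^T\mA_j/G_{jj}.
\]
There are only countably many such sequences. For the first claim it thus suffices to show that $\vr$ is not identically zero as a rational function of the entries of $\mA$. We may test this on complex entries, keeping $\mG=\mA\mA^T$ without conjugation.

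Expanding the product gives a sum over the sets $C=\{c_1<\cdots<c_{r+1}=k\}$ of positions in $\{0,\ldots,k\}$:
\begin{equation}\label{eq:expand}
\vr=\sum_C(-1)^r\Bigg(\prod_{l=1}^r\frac{G_{i_{c_l}i_{c_{l+1}}}}{G_{i_{c_l}i_{c_l}}}\Bigg)\mA_{i_{c_1}}^T .
\end{equation}
We will make one term dominate all the others.

\emph{Choice of the term.} Call $i_c$ the label of position $c$. Write $c\to c'$ if $c<c'$ and their labels are equal or adjacent. Let $\prec$ be the transitive closure of this relation, which is Viennot's heap order \cite{viennot}. Only chains of $\prec$ with top element $k$ contribute to \eqref{eq:expand}. For such a chain, let $n_j(C)$ count the positions in $C\setminus\{k\}$ with label $j$.

Start from $C^0=\{k\}$. For $j=1,\ldots,m$, form $C^j$ by adding to $C^{j-1}$ all positions $c\prec k$ with label $j$ that are comparable with every element of $C^{j-1}$. Positions with equal labels are comparable, so $C^*=C^m$ is a chain.

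Let $C\ne C^*$ be another chain with top $k$, and let $j$ be the least label on whose positions the two differ. Then $C\supseteq C^{j-1}$, so the positions of $C$ with label $j$ form a proper subset of those of $C^*$. Thus $(n_1(C),\ldots,n_m(C))$ is lexicographically smaller than $(n_1(C^*),\ldots,n_m(C^*))$. Since $0\le n_j\le k$, the chain $C^*$ is the unique maximizer of
\[
H(C)=\sum_jn_j(C)\,(k+1)^{m-j}.
\]

In particular, no position can be inserted into $C^*$. Consecutive elements $c\prec c'$ of $C^*$ therefore satisfy $c\to c'$. Their labels cannot be equal: a neighbor of a row must be selected between any two selections of that row, and its position could be inserted between $c$ and $c'$. So consecutive labels in $C^*$ are adjacent in $\Gamma$.

\emph{Choice of the matrix.} If $|J_j|\ge3$, let $X_j=\{z\in\C^{J_j}:\sum_uz_u^2=0\}$. This quadric is irreducible and spans $\C^{J_j}$. If $|J_j|=2$, let $X_j$ be the line spanned by $(1,\sqrt{-1})$.

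For adjacent $i$ and $j$, the polynomial $G_{ij}$ does not vanish identically on $X_i\times X_j$. Indeed, no coordinate vanishes identically on either variety, and either one of the two spans its coordinate space or the two supports meet in exactly one coordinate. The product $X_1\times\cdots\times X_m$ is irreducible. It therefore contains a matrix $\mA(0)$ with nonzero rows such that $G_{ij}\ne0$ on every edge of $\Gamma$, while $G_{jj}=0$ for every $j$.

For small $\eta>0$, replace one nonzero entry $z$ in each row $j$ by the square root of $z^2+\eta^{(k+1)^{m-j}}$ that is close to $z$. The resulting matrices $\mA(\eta)$ tend to $\mA(0)$, and they have $G_{jj}=\eta^{(k+1)^{m-j}}$. The term of a chain $C$ in \eqref{eq:expand} is now $\eta^{-H(C)}$ times a vector that converges as $\eta\to0$. For $C=C^*$ the limit is nonzero, because consecutive labels are adjacent. Hence $\eta^{H(C^*)}\vr$ has a nonzero limit, which proves the first claim.

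\emph{Comparison with other rules.} By \eqref{eq:coupling}, both methods are at $\vy^t$ after $t$ draws. GSSRK accepts the next draw only if that equation is unsolved, and in that case the other rule must accept it too. So the other rule's count satisfies $\tilde\nu_t\ge\nu_t$. Given $k$, choose $t$ with $\tilde\nu_t=k$. Then $\tilde\vx^k=\vx^{\nu_t}$ with $\nu_t\le k$, and the claim follows because the errors never increase.
\end{proof}

\begin{corollary}
For the systems of Theorem~\ref{thm:optimal}, every SSRK rule needs at least $\sbar\,\E T_\varepsilon$ iterations in expectation to reduce the squared error by the factor $\varepsilon$. GSSRK attains this bound to within $\Phi\le\rank(\mA)$ iterations. For uniform probabilities, no rule reduces the expected iteration count of RK below the fraction $d_{\min}/(d_{\min}+1)$ of its value.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:optimal} and~\ref{thm:compare}(a). For uniform probabilities, $\sbar$ is the average of the numbers $d_i/(d_i+1)$.
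\end{proof}

On a star, for instance, the selectable set can shrink to a single row, yet under uniform sampling the speedup over RK is less than two.

\section{Conclusion}\label{sec:concl}

The benefit of a graph-based selectable set is measured by the single number $\sbar$, which can be computed in one pass over the edges. It replaces the random denominator of \eqref{eq:onestep} in a multi-step bound that is sharp on tight frames. It also gives the ratio between the iteration counts of the method and of RK on each individual system. For the generic systems of Theorem~\ref{thm:optimal}, no other selectable set achieves a smaller ratio.

\subsection{Future directions}

Theorem~\ref{thm:compare}(c) determines $\tau_\Gamma$ up to an error of order $\sqrt{B\sbar\,\tau_{\rm RK}}+B$. On tight frames the error is $O(B)$, and we do not know whether this holds for all systems.

Yaniv et al.\ suggest optimizing the sampling probabilities. For a fixed distribution, Theorem~\ref{thm:main} identifies $\lambda(p)/\sbar(p)$ as the leading quantity to maximize, in place of $\lambda(p)$ for RK. We leave open whether this can be done efficiently.

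\end{document}
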